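# Safe and Optimal: Minimax Rates for Offline Convex CMDPs with and without the Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline safe reinforcement learning (RL) must produce a nearly optimal, nearly feasible policy from logged transitions alone. For convex constrained MDPs under partial data coverage, Zhang, Peng, Wei and Liu (2024) bound suboptimality and constraint violation by $O(HB\sqrt{\ell/n})$, assuming Slater's condition and a known behavior policy. Here $n$ is the sample size, $H=1/(1-\gamma)$, $B$ bounds the importance weights, and $\ell$ is the logarithmic size of the function classes. We determine the minimax error in this setting up to universal constants, without Slater's condition. For objectives and constraints that are Lipschitz in the $p$-norm, $1\le p\le2$, it is $H\sqrt{B\ell/n}+(B/n)^{1-1/p}$ when the behavior policy is known. When it is unknown, the error is $H\sqrt{B\ell/n}+(HB/n)^{1-1/p}+HBk/n$, where $k\ge1$ bounds the number of states at which a candidate weight randomizes. Both rates are truncated at one. The second is attained by count-based behavior cloning, with no policy class.

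## 1 Introduction

A constrained Markov decision process (CMDP) asks for the best policy among those that respect a safety budget [Altman, 1999]. In a convex CMDP, the objective and the constraint are convex functions of the occupancy measure. This also covers tasks such as imitation and exploration [Zahavy et al., 2021].

When unsafe trials are ruled out, the policy must be learned from a fixed dataset, which can be expected to cover only a good policy. Zhang et al. [2024] gave a guarantee for convex CMDPs under such partial coverage. Their method, POCC, fits importance weights subject to relaxed flow and safety constraints, and then multiplies the weights by the behavior policy.

Their theorem leaves three questions open. It has no lower bound. It does not specify the norm in its Lipschitz condition. It also needs the behavior policy: estimating that policy by counts is proposed in a remark and used in experiments, but not analyzed. We settle all three questions (see Table 1).

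- **Optimal rate.** We reduce the factor $B$ to $\sqrt B$ and remove Slater's condition. A matching lower bound shows that the resulting dependence on the horizon, the coverage, both class sizes and the confidence is optimal.
- **Unknown behavior policy.** In the Euclidean case, count-based extraction costs only an additive $HBk/n$, where $k\le|\mathcal S|$. This term is necessary and does not involve the number of actions.
- **Every $p$-norm.** We find the exact rate for each $p\in[1,2]$, with and without the behavior policy. A dimension-free $n^{-1/2}$ rate is impossible for $p<2$.

**Table 1:** Guarantees for offline safe RL under partial coverage. PDOCRL uses different function-class assumptions.

| Algorithm | Convex MDP | Needs behavior policy | Needs Slater | Error |
|---|---|---|---|---|
| POCC [Zhang et al., 2024] | Yes | Yes | Yes | $O(HB\sqrt{\ell/n})$ |
| PDOCRL [Ko et al., 2025] | No | No | Yes | $\tilde O(n^{-1/2})$ |
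| This paper | Yes | Yes | No | $\Theta\big(H\sqrt{B\ell/n}+(B/n)^{1-1/p}\big)$ |
| This paper | Yes | No | No | $\Theta\big(H\sqrt{B\ell/n}+(HB/n)^{1-1/p}+HBk/n\big)$ |

### 1.1 Related Work

**Offline safe RL:** The relaxed flow constraint, the completeness assumption and the error bound in Lemma 1 are due to Ozdaglar et al. [2023]. Zhang et al. [2024] carried them over to convex CMDPs. Our factor $\sqrt B$ comes from a standard Bernstein argument, once the mass of the weights is constrained. The main new work lies in policy extraction and in the lower bounds.

**Unknown behavior policy:** Zhan et al. [2022] clone into a realizable policy class, and Ozdaglar et al. [2023] also give an extension to unknown behavior policies. Both treat unconstrained linear objectives. Ko et al. [2025] avoid extraction in standard CMDPs by assuming a policy class whose value functions are all realizable. The closest precedent for our $k/n$ term is Rajaraman et al. [2020]. They prove an expected imitation error of order $|\mathcal S|/n$, up to horizon and logarithmic factors, for linear rewards in episodic MDPs. We need a high-probability norm bound, for weighted data and a stationary policy that revisits states. Our proof follows the idea of Stein's method for concentration [Chatterjee, 2007].

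**Lower bounds:** For tabular unconstrained MDPs, the minimax error in our normalization is $\sqrt{HB|\mathcal S|/n}$ up to logarithms [Li et al., 2024]. Foster et al. [2022] obtain hardness by hiding state types in a large state space. Xi and Xie [2026] use hidden types to prove an error of order $H/\sqrt n$ under Bellman completeness, with constant coverage and class size. Our first construction shares this idea. It must also supply a realizable weight class and a complete witness class, and it tracks their sizes and $B$.

## 2 Problem Setup

### 2.1 Convex CMDP problem

The state and action sets $\mathcal S,\mathcal A$ are finite. The kernel $P$ is unknown, while the initial distribution $\mu_0$ and the discount $\gamma\in[0,1)$ are known. Put $H=1/(1-\gamma)$. Policies are stationary, and the occupancy measure of $\pi$ is
$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a).$$
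For any vector $d$ on $\mathcal S\times\mathcal A$, write $d(s)=\sum_ad(s,a)$. Given convex functions $f,g:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$, the problem is
$$\min_\pi f(d_\pi)\quad\text{s.t.}\quad g(d_\pi)\le\tau. \tag{1}$$
Let $d^*$ be the occupancy measure of an optimal policy.

### 2.2 Offline Reinforcement Learning

The dataset consists of $n$ independent triples $(s_i,a_i,s_i')$, with $(s_i,a_i)\sim\mu$ and $s_i'\sim P(\cdot\mid s_i,a_i)$. We take $n$ even. The distribution $\mu$ is unknown, and its conditional $\pi_\mu(a\mid s)$ is the behavior policy.

A weight $w\ge0$ represents the measure $\mu\cdot w$, the entrywise product. Its flow residual is
$$r_w(s)=(\mu\cdot w)(s)-\gamma\sum_{\bar s,\bar a}P(s\mid \bar s,\bar a)(\mu\cdot w)(\bar s,\bar a)-(1-\gamma)\mu_0(s).$$
The residual vanishes when $\mu\cdot w$ is an occupancy measure. The learner is given a weight class $\mathcal W$ and a finite witness class $\mathcal X$.

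**Assumption 1 (Realizability).** *Some $w^*\in\mathcal W$ satisfies $\mu\cdot w^*=d^*$.*

**Assumption 2 (Completeness).** *For each $w\in\mathcal W$, some $x\in\mathcal X$ satisfies $x^\top r_w=\|r_w\|_1$.*

**Assumption 3 (Boundedness).** *$\mathcal W$ is a set of $N$ functions $\mathcal S\times\mathcal A\to[0,B]$, called generators, or the convex hull of such a set. Also $\mathcal X\subseteq[-1,1]^{\mathcal S}$.*

Assumptions 1 and 3 imply partial coverage, $d^*\le B\mu$. These are the conditions of Zhang et al. [2024], with two conventions taken from Ozdaglar et al. [2023]. First, empirical residuals use the observed next states. Second, witnesses are bounded by one, which is also the range used in the concentration step of Zhang et al.

**Assumption 4 (Lipschitz condition).** *Either $p=2$ and $\Phi$ is a matrix whose columns $\phi(s,a)$ have Euclidean norm at most one, or $1\le p<2$ and $\Phi$ is the identity. For some $L_f,L_g>0$ and all $d,d'$,*
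$$|f(d)-f(d')|\le L_f\|\Phi(d-d')\|_p,\qquad |g(d)-g(d')|\le L_g\|\Phi(d-d')\|_p .$$

The choice $p=2$, $\Phi=I$ is the Euclidean condition. General features also cover feature matching and standard CMDPs with dimension-free constants. For rewards $R$ and costs $C$ in $[0,1]$, take $\phi=(R,C)/\sqrt2$.

**Definition 1.** *A weight $w$ randomizes at $s$ if $w(s,\cdot)$ has at least two positive entries. We write $k$ for an upper bound on the number of such states, valid for every $w\in\mathcal W$.*

The value $k=|\mathcal S|$ is always allowed. We measure a policy by
$$\mathrm{Err}(\pi)=\max\Big\{\frac{f(d_\pi)-f(d^*)}{L_f},\ \frac{g(d_\pi)-\tau}{L_g}\Big\}.$$

## 3 Algorithm Design and Main Results

### 3.1 Algorithm Design

For a confidence level $\delta\in(0,1)$, set
$$m=\frac n2,\qquad \ell=3+\log\frac{N|\mathcal X|}{\delta},\qquad \zeta=2\sqrt{\frac{B\ell}{n}},\qquad \kappa=\zeta+2\Big(\frac Bn\Big)^{1-1/p}.$$
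The first $m$ samples select a weight. Let $\mu_{\mathcal D}$ be their empirical state-action distribution, and define $\hat r_w$ by
$$x^\top\hat r_w=\frac1m\sum_{i\le m}w(s_i,a_i)\big(x(s_i)-\gamma x(s_i')\big)-(1-\gamma)x^\top\mu_0 .$$
We approximately minimize $f(\mu_{\mathcal D}\cdot w)$ subject to $G(w)\le0$, where
$$G(w)=\max\Big\{\|\mu_{\mathcal D}\cdot w\|_1-1-2\zeta,\ \ \max_{x\in\mathcal X}x^\top\hat r_w-4\zeta,\ \ \frac{g(\mu_{\mathcal D}\cdot w)-\tau}{L_g}-2\kappa\Big\}.$$
The three entries constrain mass, flow and safety. We use the switching rule of Polyak [1967], which needs no bound on Lagrange multipliers.

A weight $w$ is turned into a policy by one of two rules:
$$\hat\pi(a\mid s)\propto w(s,a)\,\pi_\mu(a\mid s), \tag{2}$$
$$\hat\pi(a\mid s)\propto w(s,a)\,n'(s,a). \tag{3}$$
Here $n'(s,a)$ counts occurrences in the last $m$ samples. If a normalizer is zero, the policy plays the first action maximizing $w(s,\cdot)$.

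> **Algorithm 1: Switching method with count-based extraction**
>
> 1. If $\mathcal W$ is finite, take all its elements as candidates and go to step 4.
> 2. Otherwise, write $w_c$ for the mixture of the generators with coefficients $c$. Let $c^1$ be uniform, $K=\lceil2Bn\rceil$ and $\eta=\zeta/(4B^2)$.
> 3. For $t=1,\dots,K$, record $w_{c^t}$ as a candidate. If $G(w_{c^t})\le\zeta$, let $v^t$ be a subgradient of $c\mapsto f(\mu_{\mathcal D}\cdot w_c)/L_f$ at $c^t$. If not, let it be a subgradient of $c\mapsto G(w_c)$. Set $c^{t+1}_j\propto c^t_j\exp(-\eta v^t_j)$.
> 4. Let $\hat w$ minimize $f(\mu_{\mathcal D}\cdot w)$ over the candidates with $G(w)\le\zeta$. If there are none, choose any $\hat w\in\mathcal W$.
> 5. Return the policy $\hat\pi$ obtained from $\hat w$ by (2) if $\pi_\mu$ is known, and by (3) otherwise.

### 3.2 Theoretical Results

**Theorem 1 (Upper bounds).** *Under Assumptions 1–4, each of the following holds with probability at least $1-\delta$.*

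*(a) With known behavior policy,*
$$\mathrm{Err}(\hat\pi)\le34H\sqrt{\frac{B\ell}n}+12\Big(\frac Bn\Big)^{1-1/p}.$$

*(b) With unknown behavior policy,*
$$\mathrm{Err}(\hat\pi)\le90H\sqrt{\frac{B\ell}n}+35\Big(\frac{HB}n\Big)^{1-1/p}+240\,\frac{HBk}n .$$

In the next theorem, a learner is any randomized map from the data and $(\gamma,\mu_0,f,g,\tau,\mathcal W,\mathcal X)$ to a policy.

**Theorem 2 (Matching lower bounds).** *There is a universal $c>0$ with the following property. Fix $\gamma\in[3/4,1)$, $B\ge8$, $N\ge2$, $M\ge1$, $p\in[1,2]$, $\delta\le1/16$ and $n$. Consider instances satisfying Assumptions 1–4 with at most $N$ generators and $|\mathcal X|\le M$.*

*(a) For every learner, even one given $\pi_\mu$, there is an instance on which, with probability greater than $\delta$,*
$$\mathrm{Err}(\hat\pi)\ge c\min\Big\{1,\ H\sqrt{\frac{B\log(NM/\delta)}n}+\Big(\frac Bn\Big)^{1-1/p}\Big\}.$$
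*The class $\mathcal W$ may be taken either finite or convex.*

*(b) For every $k\ge1$ and every learner not given $\pi_\mu$, there is an instance whose weights randomize at no more than $k$ states and on which, with probability greater than $\delta$,*
$$\mathrm{Err}(\hat\pi)\ge c\min\Big\{1,\ H\sqrt{\frac{B\log(NM/\delta)}n}+\Big(\frac{HB}n\Big)^{1-1/p}+\frac{HBk}n\Big\}.$$

*In all these instances, $\mu$ is the occupancy measure of the behavior policy.*

For $p=2$ and small $\varepsilon$, the minimax sample size for error $\varepsilon$ is therefore $\Theta(BH^2\ell/\varepsilon^2)$ with a known behavior policy. This is a factor $B$ below the requirement of Zhang et al. [2024]. Without the behavior policy it is
$$\Theta\Big(\frac{BH^2\ell}{\varepsilon^2}+\frac{BHk}{\varepsilon}\Big).$$
Even for $k=|\mathcal S|$, the extra error $HB|\mathcal S|/n$ is only the square of the tabular rate.

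**Remark 1.** A standard CMDP with one constraint has an optimal policy that randomizes at no more than one state [Altman, 1999]. Suppose a finite $\mathcal W$ contains its ratio $d^*/\mu$, with $0/0=0$. Deleting all weights that randomize more often preserves Assumptions 1–4 and gives $k=1$. The error is then $O(H\sqrt{B\ell/n})$ without the behavior policy, and it does not depend on $|\mathcal S|$ or $|\mathcal A|$.

**Remark 2.** The lower bounds are worst-case over the sizes of $\mathcal S$ and $\mathcal A$. For $p=1$ they are constant, so Lipschitz continuity in total variation alone permits no dimension-free guarantee.

## 4 Theoretical Analysis

We derive Theorem 1 from four lemmas, which are proved in Appendix A. Theorem 2 is proved in Appendix B.

Every occupancy measure has $\|\Phi d\|_p\le1$, so $\mathrm{Err}\le2$. Theorem 1 is thus trivial unless $\zeta\le1/8$, which we now assume. Write
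$$g(d_{\hat\pi})-\tau=\underbrace{g(d_{\hat\pi})-g(\mu\cdot\hat w)}_{\rm I}+\underbrace{g(\mu\cdot\hat w)-g(\mu_{\mathcal D}\cdot\hat w)}_{\rm II}+\underbrace{g(\mu_{\mathcal D}\cdot\hat w)-\tau}_{\rm III}.$$
These are the extraction, estimation and optimization errors. The first two lemmas control term I.

**Lemma 1.** *For any $w\ge0$, rule (2) gives $\|\Phi(d_{\hat\pi}-\mu\cdot w)\|_p\le H\|r_w\|_1$.*

**Lemma 2.** *Fix $w\in\mathcal W$ with $\|\mu\cdot w\|_1\le2$. With probability at least $1-e^{-\ell}$, rule (3) gives*
$$\|\Phi(d_{\hat\pi}-\mu\cdot w)\|_p\le eH\Big(\|r_w\|_1+4\sqrt{\frac{B\ell}m}+\frac{B(44k+4\ell)}m\Big)+16\Big(\frac{HB}m\Big)^{1-1/p}.$$

**Lemma 3.** *With probability at least $1-N(|\mathcal X|+2)e^{-\ell}$, all $w\in\mathcal W$ and $x\in\mathcal X$ satisfy the following, where $\bar w=\|\mu\cdot w\|_1$:*
$$\big|\|\mu_{\mathcal D}\cdot w\|_1-\bar w\big|\le\zeta(1+\bar w),\qquad |x^\top(\hat r_w-r_w)|\le2\zeta(1+\bar w),$$
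$$\|\Phi(\mu_{\mathcal D}\cdot w-\mu\cdot w)\|_p\le\kappa(1+\bar w).$$

**Lemma 4.** *If $w\in\mathcal W$ has $G(w)\le0$, then $G(\hat w)\le\zeta$ and $f(\mu_{\mathcal D}\cdot\hat w)\le f(\mu_{\mathcal D}\cdot w)+L_f\zeta$.*

*Proof of Theorem 1.* Work on the event of Lemma 3. The weight $w^*$ has mass one and zero residual, so $G(w^*)\le0$. Lemma 4 then gives $G(\hat w)\le\zeta$.

Put $\nu=\mu\cdot\hat w$. The mass constraint gives $(1-\zeta)(1+\|\nu\|_1)\le2+3\zeta$, hence $\|\nu\|_1\le2$. By completeness, $\|r_{\hat w}\|_1\le5\zeta+6\zeta=11\zeta$.

Terms II and III are each at most $3L_g\kappa$. Similarly,
$$f(\nu)\le f(\mu_{\mathcal D}\cdot\hat w)+3L_f\kappa\le f(\mu_{\mathcal D}\cdot w^*)+4L_f\kappa\le f(d^*)+6L_f\kappa .$$
Therefore $\mathrm{Err}(\hat\pi)\le6\kappa+\|\Phi(d_{\hat\pi}-\nu)\|_p$. Lemma 1 now gives (a).

For (b), condition on the first half of the data and apply Lemma 2 to $\hat w$. Since $B\ell/m=\zeta^2/2$, its bound is at most
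$$39H\zeta+240HBk/n+23(HB/n)^{1-1/p}.$$
Adding $6\kappa$ gives (b). The total failure probability is at most $4N|\mathcal X|e^{-\ell}\le\delta$. ∎

## 5 Conclusions

We have determined the minimax error of offline convex CMDPs under weight realizability and witness completeness, for every $p\in[1,2]$, with and without the behavior policy. Slater's condition is unnecessary, and count-based extraction is optimal up to constants. Sharp constants and the regime of $B$ close to one are not addressed.

# Appendix

## A Proofs for Theorem 1

In this appendix, an unmarked norm is $\|\cdot\|_p$. Let $V^\pi$ and $Q^\pi$ be the unnormalized value functions for the vector reward $\phi$, and let $A^\pi=Q^\pi-V^\pi$. Then $\|V^\pi(s)\|\le H$ and $\|A^\pi(s,a)\|\le2H$.

### Proof of Lemma 1

Put $\nu=\mu\cdot w$. Sum the identity $A^\pi=\phi+\gamma PV^\pi-V^\pi$ against $\nu$, and use $\Phi d_\pi=(1-\gamma)\sum_s\mu_0(s)V^\pi(s)$. For every $\pi$, this gives
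$$\Phi(\nu-d_\pi)=\sum_{s,a}\nu(s,a)A^\pi(s,a)+\sum_sr_w(s)V^\pi(s). \tag{4}$$
Under rule (2), $\nu(s,a)=\nu(s)\hat\pi(a\mid s)$, so the first sum vanishes. The second has norm at most $H\|r_w\|_1$. ∎

### Proof of Lemma 2

We use a vector form of the law of total variance. With $\sigma^2_\pi(s)=\sum_ad_\pi(s,a)\|A^\pi(s,a)\|_2^2$,
$$\sum_s\sigma_\pi^2(s)\le H. \tag{5}$$
Indeed, the sum equals $\mathbb E_{d_\pi}\|Q^\pi\|_2^2-\mathbb E_{d_\pi}\|V^\pi\|_2^2$. Convexity applied to $Q^\pi=(1-\gamma)H\phi+\gamma PV^\pi$ gives $\|Q^\pi\|_2^2\le H+\gamma P\|V^\pi\|_2^2$. The flow equation gives $\gamma\,\mathbb E_{d_\pi}P\|V^\pi\|_2^2\le\mathbb E_{d_\pi}\|V^\pi\|_2^2$. Together these prove (5).

**Step 1: Smoothing the norm.** Put $\nu=\mu\cdot w$, $F_\pi=\Phi(\nu-d_\pi)$, $t=HB/m$ and $\lambda=t^{1/p}$. Let $\mathcal Z$ be the unit ball of the dual norm, and define
$$\Gamma(y)=\max_{z\in\mathcal Z}\Big\{\langle z,y\rangle-\frac\lambda2\|z\|_2^2\Big\}.$$
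The maximizer $z(y)$ is the Euclidean projection of $y/\lambda$ onto $\mathcal Z$. The function $\Gamma$ is 1-Lipschitz for $\|\cdot\|$, and $0\le\Gamma(y)\le\langle z(y),y\rangle$. Projections are firmly nonexpansive, so
$$\lambda\|z(y)-z(y')\|_2^2\le\langle z(y)-z(y'),\,y-y'\rangle. \tag{6}$$

We claim that every policy satisfies
$$\|F_\pi\|\le\Gamma(F_\pi)+\tfrac92\,t^{1-1/p}. \tag{7}$$
For $p=2$, take $z$ to be a unit vector aligned with $F_\pi$. For $p<2$, we have $\|F_\pi\|_1\le3$. The coordinates of magnitude at most $t$ have joint $p$-norm at most $3t^{1-1/p}$. There are at most $3/t$ other coordinates. By Hölder's inequality, a norming vector $z\in\mathcal Z$ supported on them has $\|z\|_2^2\le(3/t)^{2/p-1}$. Its penalty is therefore at most $\frac32t^{1-1/p}$, which proves (7).

**Step 2: Leaving one sample out.** Relabel the $m$ extraction samples as $1,\dots,m$, and add an independent sample with index $0$. Let $\pi_i$ be the policy (3) built from all these samples except $i$, so that $\pi_0=\hat\pi$. Write
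$$w_i=w(s_i,a_i),\quad F_i=F_{\pi_i},\quad \Gamma_i=\Gamma(F_i),\quad z_i=z(F_i),\quad \Psi_i=\Gamma_i^{\ell-1}z_i .$$

Let $\mathcal R$ be the set of states with $\nu(s)>0$ at which $w$ randomizes, so $|\mathcal R|\le k$. A state outside $\mathcal R$ contributes nothing to the first sum in (4) for $\pi_0$. Either it has no mass, or $\pi_0$ plays the only action that has mass.

For $s\in\mathcal R$, define
$$\theta_s=\frac2{m\nu(s)},\qquad W_s^{-i}=\sum_{j\ne i}w_j\mathbf 1\{s_j=s\},\qquad \alpha_s^{-i}=\min\{1,\theta_sW_s^{-i}\}.$$
By (4),
$$F_0=\sum_{s\in\mathcal R}\alpha_s^{-0}\sum_a\nu(s,a)A^{\pi_0}(s,a)+E,\qquad \|E\|\le H\|r_w\|_1+2HY,$$
where $Y=\max_{T\subseteq\mathcal R}\sum_{s\in T}\big(\nu(s)-2W_s^{-0}/m\big)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $T$ satisfies
$$\mathbb E\exp\Big(-\sum_{s\in T}W_s^{-0}/B\Big)\le\exp\big(-m\nu(T)/(2B)\big).$$
Summing over $T$ gives $\mathbb E\exp(mY/(2B))\le2^k$. Thus $mY/(2B)$ is stochastically dominated by $k$ plus a standard exponential variable, and $(\mathbb EY^\ell)^{1/\ell}\le2B(k+\ell)/m$.

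Sample $0$ is independent of the others, and all $m+1$ samples are exchangeable. Hence
$$\mathbb E\Gamma_0^\ell\le\mathbb E\langle\Psi_0,F_0\rangle\le\mathbb E\big[\Gamma_0^{\ell-1}\|E\|\big]+\frac1{m+1}\sum_{s\in\mathcal R}\mathbb E\Sigma_s, \tag{8}$$
where
$$\Sigma_s=\sum_{i:\,s_i=s}w_i\langle\Psi_i,C_i\rangle,\qquad C_i=\alpha_{s_i}^{-i}A^{\pi_i}(s_i,a_i).$$

**Step 3: Changing the policy at one state.** Fix the data and a state $s\in\mathcal R$. Let $I=\{i:s_i=s,\ w_i>0\}$. If $|I|\le1$, then $\Sigma_s=0$. Assume $|I|\ge2$, and let all indices in Steps 3 and 4 range over $I$.

The policies $\pi_i$ agree away from $s$, so the following quantities are common to them. Let $T_0\ge0$ be the hitting time of $s$ from $\mu_0$, and put $h=(1-\gamma)\mathbb E\gamma^{T_0}$. Starting from $(s,a_i)$, let $T_1\ge1$ be the return time to $s$, with $\gamma^\infty=0$. Put
$$u_i=1-\mathbb E\gamma^{T_1}\in(0,1],\qquad v_i=\frac1{u_i}\,\mathbb E\sum_{0\le r<T_1}\gamma^r\phi_r ,$$
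where $\phi_r$ is the feature at time $r$ of that trajectory. Then $\|v_i\|\le H$.

Set $W=\sum_iw_i$, $U=\sum_iw_iu_i$, $V_i=V^{\pi_i}(s)$ and $A_i=A^{\pi_i}(s,a_i)$. Decomposing trajectories at their visits to $s$ gives
$$A^{\pi_i}(s,a_j)=u_j(v_j-V_i),\qquad V_i=\frac{\sum_{j\ne i}w_ju_jv_j}{U-w_iu_i},\qquad F_i-F_j=h(V_j-V_i),$$
$$d_{\pi_i}(s,a)=\frac{h}{U-w_iu_i}\sum_{j\ne i}w_j\mathbf 1\{a_j=a\}. \tag{9}$$
In particular, $\|A_i\|\le2Hu_i$ and $h\le d_{\pi_i}(s)$. With $\bar V=\sum_jw_ju_jv_j/U$, we obtain
$$\bar V-V_i=\frac{w_iA_i}U,\qquad F_i-F_j=\frac hU(w_iA_i-w_jA_j),\qquad \|V_i-V_j\|\le\frac{4HB}U. \tag{10}$$

Abbreviate $\theta=\theta_s$, $\alpha_i=\alpha_s^{-i}$ and $\alpha=\min\{1,\theta W\}$. Then
$$\alpha\le\theta W,\qquad \alpha_i\le\theta(W-w_i),\qquad 0\le\alpha-\alpha_i\le\alpha w_i/W .$$

**Step 4: A deterministic bound on $\Sigma_s$.** With $\bar C=\sum_iw_iC_i/W$, the covariance identity reads
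$$\Sigma_s=\sum_iw_i\langle\Psi_i,\bar C\rangle+\frac1{2W}\sum_{i\ne j}w_iw_j\langle\Psi_i-\Psi_j,\,C_i-C_j\rangle. \tag{11}$$
If $\Gamma_i\ge\Gamma_j$, write $\Psi_i-\Psi_j=(\Gamma_i^{\ell-1}-\Gamma_j^{\ell-1})z_i+\Gamma_j^{\ell-1}(z_i-z_j)$. The function $x^{\ell-2}$ is convex because $\ell\ge3$. So the inner product in the double sum is at most
$$\frac\ell2\big(\Gamma_i^{\ell-2}+\Gamma_j^{\ell-2}\big)\|F_i-F_j\|\,\|C_i-C_j\|+\min\{\Gamma_i,\Gamma_j\}^{\ell-1}\big|\langle z_i-z_j,C_i-C_j\rangle\big|. \tag{12}$$
We bound the three resulting contributions.

*The mean term.* Since $\sum_iw_iu_i(v_i-\bar V)=0$, we have $\sum_iw_iA_i=\sum_iw_iu_i(\bar V-V_i)$. By (10), this has norm at most $2HB$. Consequently
$$W\|\bar C\|\le2HB\alpha+2H\sum_iw_i(\alpha-\alpha_i)\le4HB\alpha .$$
The first sum in (11) is therefore at most $4HB\theta\sum_iw_i\Gamma_i^{\ell-1}$.

*The first term of (12).* By (10),
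$$\|F_i-F_j\|\,\|C_i-C_j\|\le\frac{4H^2Bh}U(u_i+u_j)(\alpha_iu_i+\alpha_ju_j)\le\frac{4H^2Bh}U(\alpha_i+3\alpha u_j).$$
Average over $j$ with weights $w_j/W$. By (9), the result is at most
$$4H^2B\Big(\frac{h\alpha_i}U+\frac{3h\alpha}W\Big)\le16H^2B\theta\,d_{\pi_i}(s).$$
By symmetry in $i$ and $j$, the contribution to (11) is at most $8\ell H^2B\theta\sum_iw_i\Gamma_i^{\ell-2}d_{\pi_i}(s)$.

*The second term of (12).* Fix $i\ne j$, and put
$$\xi=|\langle z_i-z_j,A_i\rangle|+|\langle z_i-z_j,A_j\rangle|,\qquad \rho=\frac{hB}{\lambda U},$$
$$b=\|A^{\pi_j}(s,a_i)\|_2+\|A^{\pi_i}(s,a_j)\|_2 .$$
Then $|\langle z_i-z_j,C_i-C_j\rangle|\le\alpha\xi$. Also $\|z_i-z_j\|_2^2\le\rho\xi$, by (6) and (10).

Next, $\|A_i-A^{\pi_j}(s,a_i)\|=u_i\|V_i-V_j\|\le4HBu_i/U$, and $z_i-z_j$ has dual norm at most two. Thus
$$\xi\le b\sqrt{\rho\xi}+8HB(u_i+u_j)/U .$$
Using $b\sqrt{\rho\xi}\le(\xi+\rho b^2)/2$, we get $\xi\le c_{ij}+c_{ji}$, where
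$$c_{ij}=2\rho\|A^{\pi_i}(s,a_j)\|_2^2+16HBu_j/U .$$
By (9), $\sum_{j\ne i}w_jc_{ij}\le2B\sigma^2_{\pi_i}(s)/\lambda+16HB$. Bound the minimum in (12) by $\Gamma_i$ where it multiplies $c_{ij}$, and by $\Gamma_j$ where it multiplies $c_{ji}$. The contribution to (11) is then at most
$$\theta\sum_iw_i\Gamma_i^{\ell-1}\big(2B\sigma^2_{\pi_i}(s)/\lambda+16HB\big).$$

Adding the three contributions gives
$$\Sigma_s\le\frac2{m\nu(s)}\sum_{i:\,s_i=s}w_i\Big[\Big(20HB+\frac{2B\sigma^2_{\pi_i}(s)}\lambda\Big)\Gamma_i^{\ell-1}+8\ell H^2B\,d_{\pi_i}(s)\,\Gamma_i^{\ell-2}\Big].$$

**Step 5: Closing the moment bound.** The bracket depends only on $s$ and $\pi_i$. It is therefore independent of sample $i$, and $\mathbb E[w_i\mathbf 1\{s_i=s\}]=\nu(s)$. Substitute into (8) and sum over $s$, using (5) and $\sum_sd_\pi(s)=1$:
$$\mathbb E\Gamma_0^\ell\le\mathbb E\big[\Gamma_0^{\ell-1}\|E\|\big]+\Big(\frac{40HBk}m+\frac{4t}\lambda\Big)\mathbb E\Gamma_0^{\ell-1}+\frac{16\ell H^2B}m\,\mathbb E\Gamma_0^{\ell-2}.$$
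Put $x=(\mathbb E\Gamma_0^\ell)^{1/\ell}$. Hölder's inequality gives $x^2\le\beta x+16\ell H^2B/m$, where
$$\beta=H\|r_w\|_1+\frac{HB(44k+4\ell)}m+4t^{1-1/p}.$$
Hence $x\le\beta+4H\sqrt{B\ell/m}$. By Markov's inequality, $\Gamma_0\le ex$ with probability at least $1-e^{-\ell}$. The lemma follows from (7), since $4e+9/2<16$. ∎

### Proof of Lemma 3

We use the following form of the inequality of Freedman [1975]. Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2v\ell}+2b\ell/3$ with probability at most $e^{-\ell}$.

Fix a generator $w$ and a function $\psi(s,a,s')$ with values in the unit ball of a normed space. Let $Z$ be the norm of the difference between the empirical and true means of $w\psi$. Deleting the $i$th summand changes $Z$ by at most $w(s_i,a_i)/m$. As in Yurinskii [1974], the Doob differences of $Z$ are thus bounded by $2B/m$, and each has conditional variance at most $\mathbb E_\mu w^2/m^2\le B\bar w/m^2$. With probability at least $1-e^{-\ell}$,
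$$Z\le\mathbb EZ+\zeta\sqrt{\bar w}+\tfrac23\zeta^2 .$$

For the scalar choices $\psi=1$ and $\psi=(x(s)-\gamma x(s'))/2$, we have $\mathbb EZ\le\sqrt{B\bar w/m}\le\zeta\sqrt{\bar w}/2$. Since $\zeta\le1/8$, it follows that $Z\le\zeta(1+\bar w)$.

For $\psi=\phi$ and $p=2$, again $\mathbb EZ\le\sqrt{B\bar w/m}$. For $p<2$, use $\|y\|_p\le\|y\|_1^{2/p-1}\|y\|_2^{2-2/p}$ and Hölder's inequality. In both cases,
$$\mathbb EZ\le(2\bar w)^{2/p-1}(B\bar w/m)^{1-1/p}\le2(B/n)^{1-1/p}(1+\bar w),$$
so $Z\le\kappa(1+\bar w)$.

Take a union bound over the generators and the choices of $\psi$. In each inequality, the left side is convex in $w$ and the right side is affine. The inequalities therefore extend to the convex hull. ∎

### Proof of Lemma 4

The finite case is immediate. In the convex case, all subgradients lie in $[-2B,2B]^N$. The exponential-weights bound [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] gives, for every probability vector $c$,
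$$\sum_{t\le K}\langle v^t,c^t-c\rangle\le\frac{\log N}\eta+2\eta B^2K<K\zeta .$$
Choose $c$ with $w=w_c$. Some $t$ has $\langle v^t,c^t-c\rangle<\zeta$. If $G(w_{c^t})>\zeta$, convexity would make this inner product exceed $\zeta$. So $G(w_{c^t})\le\zeta$, and convexity of $f$ gives $f(\mu_{\mathcal D}\cdot w_{c^t})\le f(\mu_{\mathcal D}\cdot w)+L_f\zeta$. ∎

## B Proof of Theorem 2

A sum of at most three terms is at most three times the largest, so we treat each term separately. Throughout, $\Phi=I$, $L_f=L_g=3$, and $\mu=d_{\pi_\mu}$. The states $\oplus$ and $\ominus$ are absorbing.

Unless stated otherwise, $g\equiv0$, $\tau=1$, $\mathcal X=\{0\}$, the behavior policy plays action $0$, unlisted actions duplicate action $0$, and unlisted weights are zero. A failure probability averaged over a prior is attained or exceeded by some fixed instance. Notation is local to each construction.

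### B.1 The term $H\sqrt{B\log(NM/\delta)/n}$

**Instances.** Fix $J\ge1$ and $\Delta\in(0,1/2]$. Put $\beta=2/B\le1/4$ and $q=2(1-\gamma)/\gamma^2<1$. The hidden parameters are $\theta\in\{0,1\}^J$ and $\iota\in[M]$.

The initial state is uniform on $o_1,\dots,o_J$. Block $j$ consists of the states $(j,z,u)$, with a label $z\in\{\pm1\}^M$ and a name $u\in[4L]$. For each $(j,z)$, a hidden partition divides the names equally among four types $E,U,T,D$. Let $U_\pm$ be the part of $U$ with $z_\iota=\pm1$. Moving to a type means moving to a uniform state of that type in block $j$.

| State | Action | Next state |
|---|---|---|
| $o_j$ | 0 | $\ominus$ with probability $\gamma^3(1+\Delta/2)/2$, otherwise $\oplus$ |
| $o_j$ | 1 | $E$ |
| $o_j$ | 2 | $D$ with probability $\beta\gamma/(2-4\beta)\le1/4$, otherwise $\ominus$ |
| $E$ | 0 | $U_\pm$ with probability $(1\mp\theta_j\Delta)/2$ |
| $E$ | 1 | $\ominus$ |
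| $U_+$, $U_-$, $T$ | any | $D$, $T$, $\ominus$, respectively |
| $D$ | 0 | $D$ |
| $D$ | 1 | $U_\pm$ with probability $q(1\pm\theta_j\Delta)/2$, otherwise $D$ |

The behavior probabilities are $(\beta,\beta,1-2\beta)$ at $o_j$ and $(1/2,1/2,0)$ in the blocks. The objective is $f(d)=d(\ominus)$.

**The assumptions hold.** Let $\omega=\gamma(1-\gamma)\beta/J$. Substitution in the flow equations shows that, in every block,
$$\mu(E)=\omega,\qquad \mu(U_\pm)=\gamma\omega/2,\qquad \mu(T)=\gamma^2\omega/2,\qquad \mu(D)=\omega/q,$$
uniformly within each type. The two tilts toward $U_\pm$ cancel, so $\mu$ does not depend on $(\theta,\iota)$. Each block has mass at most $\beta/J$, and $\mu(\ominus)\ge9/32$.

For $\sigma\in\{0,1\}^J$, let $\pi^\sigma$ play $\sigma_j$ at $o_j$ and action $0$ elsewhere. Let $w^\sigma$ be its occupancy measure under $\theta=0$, divided by $\mu$. On block $j$, $w^\sigma=B\sigma_j\mathbf 1\{a=0\}$. Elsewhere it is at most $\max\{1/\beta,4\}\le B$. These functions depend on neither $\iota$ nor the hidden partitions, and they randomize nowhere. Take them as the $2^J$ generators.

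Under general $\theta$, the residual of $w^\sigma$ is supported on the sets $U$ of blocks with $\sigma_j=\theta_j=1$. It is positive on $U_+$ and negative on $U_-$. Let $\mathcal X$ consist of the $M$ label coordinates, extended by zero off the blocks. Coordinate $\iota$ is then a witness for every mixture of the generators.

Since $d_\pi(\ominus)$ is the expected discount at the hitting time of $\ominus$, action $0$ is optimal inside the blocks. From $o_j$, the best values of actions $0$ and $1$ are $\gamma^4(1+\Delta/2)/2$ and $\gamma^4(1+\theta_j\Delta)/2$. The value of action $2$ is at least $3\gamma/4\ge\gamma^4(1+\Delta)/2$. Hence $\pi^{1-\theta}$ is optimal. It enters only blocks with $\theta_j=0$, so $w^{1-\theta}$ realizes it. Moreover,
$$f(d_{\hat\pi})-f(d^*)\ge\frac{\gamma^4\Delta}4\,\Lambda,\qquad \Lambda=\frac1J\sum_j\big(1-\hat\pi(1-\theta_j\mid o_j)\big). \tag{13}$$

**Removing the names.** Draw the partitions uniformly and take $L\ge2n^2/\delta$. Condition on the data with names deleted. With probability at least $1-2n^2/L$, the sampled block states are all distinct. On that event, by symmetry, their names are uniform subject to distinctness. Independent uniform names have the same two properties. Up to total variation $\delta$, the learner could therefore generate the names itself. It suffices to prove a failure probability above $2\delta$ for data without names.

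Let $Q_{\theta,\iota}$ be the law of one such sample. Under $\theta=0$, the labels are independent and uniform given the rest of the sample, so this law $Q_0$ does not depend on $\iota$.

The parameter $\theta_j$ affects only transitions within block $j$. For each action $a\in\{0,1\}$, these have total mass at least $\omega/(2q)$, of which mass $\omega/2$ is tilted. On them,
$$\frac{dQ_{\theta,\iota}}{dQ_0}=1+\theta_j\eta_az'_\iota,\qquad |\eta_a|\le q\Delta,$$
where $z'$ is the label of the next state. The $\chi^2$-divergence contributed by one block with $\theta_j=1$ is thus a number
$$\chi\le\frac{\beta q^2\Delta^2}J\le\frac{26\Delta^2}{BJH^2}.$$

**Dependence on $N$.** Use one label coordinate, $J=\lfloor\log_2N\rfloor$, and $\Delta=\min\{1/2,\,H\sqrt{BJ/(208n)}\}$. Then $n\chi\le1/8$. By Pinsker's inequality, changing one bit of $\theta$ changes the law of the data by at most $1/4$ in total variation. Pairing the two values of each bit, as in Assouad's method, gives $\mathbb E\Lambda\ge3/8$ for uniform $\theta$. Hence $\mathbb P(\Lambda\ge1/8)\ge2/7>2\delta$.

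**Dependence on $M$ and $\delta$.** Take $J=1$ and $\Delta=\min\{1/2,\,H\sqrt{B\log(M/\delta)/(52n)}\}$. Let $\bar Q=M^{-1}\sum_\iota Q_{1,\iota}^n$. Distinct label coordinates are orthogonal under $Q_0$, so
$$\chi^2(\bar Q\,\|\,Q_0^n)=\frac{(1+\chi)^n-1}M\le\delta^{-1/2}.$$
Let $\mathcal E=\{\hat\pi(1\mid o_1)\le1/2\}$. If $Q_0^n(\mathcal E)>2\delta$, then $\Lambda\ge1/2$ with probability above $2\delta$ under $\theta=0$. Otherwise, Cauchy–Schwarz gives
$$\bar Q(\mathcal E)\le2\delta+(2\sqrt\delta)^{1/2}<7/8,$$
and the same conclusion holds under $\theta=1$.

Combining the two cases with (13) gives the required term.

### B.2 The term $(B/n)^{1-1/p}$

Let $t=\lceil4n/B\rceil$, and let $q\in[2t,4t]$ be a power of two. The states are an initial state $o$, the state $\ominus$, and two copies of $\mathbb F_q^2$ whose points are absorbing.

At $o$, action $a\in\{0,1\}$ has behavior probability $1/B$. It leads to a uniform point on the graph of a polynomial $P_a$ in copy $a$. Action $2$ has the remaining probability and leads to $\ominus$. Draw $P_0$ and $P_1$ independently and uniformly among polynomials of degree below $t$. Then draw a uniform bit $\theta$ and add $x^t$ to $P_\theta$. Define
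$$f(d)=q^{1/p-1}\Big(d(\ominus)+\sum_{a\in\{0,1\}}\ \max_{\deg R<t}d(\text{graph of }R\text{ in copy }a)\Big).$$
Each linear piece is $q^{1/p-1}$ times the indicator of at most $9q$ state-action pairs. So $f$ is convex and 3-Lipschitz in the $p$-norm.

Let $w^a$ equal $B$ on $(o,a)$ and on action $0$ throughout copy $a$. Both generators have zero residual and randomize nowhere. The polynomial $P_\theta$ agrees with any $R$ of lower degree in at most $t\le q/2$ points. Thus $w^\theta$ realizes the optimum, and
$$f(d_{\hat\pi})-f(d^*)\ge\tfrac\gamma2\,q^{1/p-1}\big(1-\hat\pi(\theta\mid o)\big).$$

A sample reveals one evaluation of one polynomial with probability $2/B$, and reveals none otherwise. The evaluation points are independent of the polynomials. With probability at least $1/2$, there are at most $t$ of them. Values at $t$ distinct points are independent and uniform whichever $\theta$ was drawn, so on this event the data are independent of $\theta$. With probability at least $1/4$, the loss is therefore at least
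$$\gamma q^{1/p-1}/4\gtrsim\min\{1,(B/n)^{1-1/p}\}.$$

Together with B.1, this proves part (a). The finite versions of both constructions are also admissible in part (b).

### B.3 The term $(HB/n)^{1-1/p}$

Let $t=\lceil2n/(HB)\rceil$ and $q=2t$. The states are an initial state $o$, the state $\ominus$, and absorbing states $1,\dots,q$. The actions are $0,\dots,q+4q^2$. Draw a uniform injection $\sigma$ from $[q]$ into the nonzero actions.

At $o$, action $\sigma(i)$ leads to $i$ and has behavior probability $1/(Bq)$. All other actions lead to $\ominus$, and action $0$ has the remaining behavior probability. Put
$$f(d)=\Big(\sum_{i\le q}|d(i,0)-\gamma/q|^p\Big)^{1/p}.$$
Let $\mathcal W=\{w^*\}$, where $w^*=B$ on all $(o,a)$ with $a\ne0$ and on all $(i,0)$. This weight does not depend on $\sigma$. It has zero residual, attains $f=0$, and randomizes only at $o$.

A sample reveals a value of $\sigma$ with probability $1/(HB)$. With probability at least $1/2$, at least $t$ values remain unseen. Given the data, each unseen value is uniform on at least $4q^2$ actions. The total probability that $\hat\pi(\cdot\mid o)$ assigns to the unseen values thus has conditional mean at most $1/(4q)$. By Markov's inequality, it is at most $1/(2q)$ with conditional probability at least $1/2$. So, with probability at least $1/4$,
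$$f(d_{\hat\pi})\ge t^{1/p}\frac\gamma{2q}\gtrsim\min\{1,(HB/n)^{1-1/p}\}.$$

### B.4 The term $HBk/n$

We adapt the unseen-state argument of Rajaraman et al. [2020]. Put $q=\min\{1/H,\,kB/(4n)\}$, and draw $\theta\in\{0,1\}^k$ uniformly.

At the initial state $o$, action $0$ has behavior probability $1/B$ and leads to a hub. Action $1$ has the remaining probability and leads to $\ominus$. The hub moves to each of the states $1,\dots,k$ with probability $q/k$, and otherwise stays put. At state $i$, action $\theta_i$ returns to the hub and the other action leads to $\ominus$. The behavior policy plays $\theta_i$ with probability $7/8$.

Let $d^*$ be the occupancy measure of the policy that plays $0$ at $o$ and then follows $\pi_\mu$. Set $f\equiv0$, $g(d)=d(\ominus)$, $\tau=d^*(\ominus)$ and $\mathcal W=\{d^*/\mu\}$. This weight is at most $B$, has zero residual, and randomizes at exactly $k$ states. Neither the weight nor $\tau$ depends on $\theta$.

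For a policy $\pi$, let $\rho=k^{-1}\sum_i\pi(1-\theta_i\mid i)$. Starting from the hub, the expected discount $\psi$ at the hitting time of $\ominus$ solves
$$\psi=\gamma(1-q)\psi+\gamma^2q\big(\rho+(1-\rho)\psi\big).$$
Hence
$$\psi(\rho)=\frac\rho{\rho+b},\qquad b=\frac{1+\gamma q}{\gamma^2Hq}\in\Big[1,\frac3{Hq}\Big].$$
We have $g(d_\pi)\ge\gamma\psi(\rho)$ and $\tau=\gamma\psi(1/8)$.

The data reveal $\theta_i$ only if some sample starts at $i$. This has probability at most $nq/(kB)\le1/4$. The learner's policy therefore has $\mathbb E\rho\ge3/8$, so $\rho\ge1/4$ with probability at least $1/6>\delta$. On that event,
$$g(d_{\hat\pi})-\tau\ge\gamma\big(\psi(1/4)-\psi(1/8)\big)\ge\frac{\gamma}{12b}\ge\frac1{48}\min\Big\{1,\frac{HBk}{4n}\Big\}.$$

Together with B.1 and B.3, this proves part (b). ∎
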